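# Hazard Rate Deconvolution in the Tail: Exact Horizons for Associated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theorems for deconvolution estimators of a hazard rate concern a fixed point, whereas questions about aging concern the tail. We determine how far the point can move. The error density is known. The latent sequence is stationary and associated, has an increasing hazard rate, and satisfies $\sum_{j\ge2}j^\mu\operatorname{Cov}(X_1,X_j)\le C_0$. We construct a confidence band that is asymptotically valid over this whole class. When the errors and the latent marginal are normal, with noise-to-signal ratio NSR, the band has vanishing relative width at the survival levels $n^{-c}$ with $0<c<\kappa$, where
$$\kappa=\min\Big\{\frac{\tanh u}{u},\ \frac{\mu+1}{\mu+2}\Big\},\qquad \cosh u=1+\mathrm{NSR}^2 .$$
For $c>\kappa$, a sequence in the class with this marginal cannot be distinguished from one whose hazard rate is arbitrarily large there. We also find the exponent for Weibull lifetimes of shape at least one under Laplace errors and, except for shape two, under normal errors. For shapes above one, Laplace errors give the exponent $1/2$ at every noise level.

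**Keywords:** Hazard rate, Deconvolution, Lower bounds, Positive association, Hermite functions

## 1. Introduction

The hazard rate $\lambda=f/(1-F)$ measures the risk of failure among the units that have survived. It is often of most interest at ages that few units reach, and these are also the ages at which measurement errors can hide the signal. We study this conflict in the convolution model
$$Y_i=X_i+e_i,\qquad i=1,\dots,n.$$
The errors are i.i.d. with known density $r$. The latent sequence is strictly stationary, with marginal distribution function $F$.

**Definition 1.** A sequence is *associated* if any two coordinatewise nondecreasing, square integrable functions of finitely many of its terms have nonnegative covariance.

Nondecreasing functions of independent variables are associated (Esary et al., 1967).

Benjrada (2025) considers this model with associated $X_i$ and the estimator
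$$\lambda_n(x)=\frac{f_n(x)}{1-\min(F_n(x),1-\epsilon)},$$
where $f_n$ and $F_n$ are deconvolving kernel estimators. That paper states a central limit theorem and confidence intervals at a fixed $x$. It assumes ordinary smooth errors and $\sum j^\mu\operatorname{Cov}(X_1,X_j)<\infty$ for some $\mu>1$, and it leaves supersmooth errors open.

The floor $\epsilon$ is the survival level below which the estimator stops following the tail, and it is meant to tend to zero. We ask how fast it could do so for any method. With independent, error-free observations, the natural limit is $1/n$.

Fan (1991) found the optimal deconvolution rates at a fixed point. Masry (2003) and Thuy and Phuong (2023) treated associated data, Kulik (2008) treated linear processes, and Comte et al. (2018) treated censored hazard estimation. Shape constraints are studied by Anevski (2026) and Benjrada et al. (2026). These works do not address relative error far in the tail. Goldenshluger and Tsybakov (2004) and Brunel et al. (2021) estimate a finite endpoint from noisy data, whereas our latent laws have unbounded support.

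The closest results come from approximation theory. Polyanskiy and Wu (2020) showed that a normal Laplace transform is approximated on a disk much better by a well chosen compactly supported law than by truncation. Ma et al. (2025) obtained best approximation rates by finite normal mixtures, up to constant factors in the exponent. In our problem, a constant in the exponent is the quantity sought. We know of no earlier determination of the tail range of a deconvolved hazard rate.

Our main result gives this range exactly when signal and noise both have normal tails. Its lower bound uses a log-concave law with bounded upper support, whose missing tail is concealed by a small oscillation in the body. We also show that a supersmooth error can be less harmful in the tail than an ordinary smooth one.

The paper is arranged as follows.

- **Section 2** defines the band and the assumptions.
- **Section 3** states the horizons.
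- **Section 4** lists open questions.
- **Section 5** evaluates the formulas.
- **Section 6** gives the proofs.

## 2. Estimates and Assumptions

### 2.1. Estimation

Write $S=1-F$, $\Lambda=-\log S$ and $\ell=\log n$. We call $F$ *IHR* (increasing hazard rate) if $\Lambda$ is finite and convex on $\mathbb R$, and we take $\lambda$ to be its right derivative. Put
$$\kappa_\mu=\frac{\mu+1}{\mu+2}\quad(0\le\mu<\infty),\qquad \kappa_\infty=1 .$$

Let $\widehat G_n$ be the empirical law of the $Y_i$. For a probability law $P$, let $G_P$ be its convolution with the error law. Call $P$ *admissible* if
$$\Big|\sqrt{G_P(I)}-\sqrt{\widehat G_n(I)}\Big|\le \ell/\sqrt n \tag{1}$$
for all half-lines $I=(-\infty,t]$ and $I=(t,\infty)$ with $t\in n^{-1}\mathbb Z\cap[-n,n]$. Say that $P$ *tracks* $F$ if
$$\ell^{-2}P(x,\infty)\le S(x)\le 4P(x-1,\infty)+\ell^2n^{-\kappa_\mu}\qquad\text{for all }x. \tag{2}$$
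Here $P$ is a candidate for the unobserved empirical law of the $X_i$. Condition (1) accounts for the noise, and (2) accounts for the dependence.

Let $\mathcal F_n$ be the set of IHR laws tracked by some admissible $P$. Define
$$\underline\lambda_n(x)=\inf_{F\in\mathcal F_n}\lambda_F(x),\qquad \overline\lambda_n(x)=\sup_{F\in\mathcal F_n}\lambda_F(x),$$
and take the band to be $[0,\infty]$ if $\mathcal F_n$ is empty. The band depends on the data through finitely many counts, so it is measurable. Its construction uses only $r$ and $\mu$. Optimizing a functional over a confidence set of distributions is an established device; see Donoho (1988) and Ignatiadis and Wager (2022).

### 2.2. Assumptions and Notation

**(H1) Errors.** The $e_i$ are i.i.d. and independent of the $X_i$. Their density $r$ is known and bounded, and they have finite variance.

**(H2) Latent sequence.** The sequence $\{X_i\}$ is strictly stationary and associated. Its marginal is IHR with finite variance, and
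$$\sum_{j\ge2}j^\mu\operatorname{Cov}(X_1,X_j)\le C_0$$
for fixed $\mu\ge0$ and $C_0>0$.

We write $\mathcal P_\mu$ for this class of laws, and $\mathcal P_\infty$ for its i.i.d. members. All results include the case $\mu=\infty$. The members of $\mathcal P_\mu$ with marginal $F_0$ form the class $\mathcal P_\mu(F_0)$.

**(H3) Tail of the true law.** The law $F_0$ is IHR with finite variance, and $\Lambda_0(x)\sim Ax^a$ as $x\to\infty$, for some $A>0$ and $a\ge1$.

For $c>0$, define $x_n(c)$ by $S_0(x_n(c))=n^{-c}$. Thus $x_n(c)\sim(c\ell/A)^{1/a}$.

### 2.3. Comments on hypotheses

Assumption (H3) describes the law at which we evaluate the width of the band. The statistician is not told that it holds. It covers normal laws and Weibull laws of shape $a\ge1$.

**Example 2.** A stationary Gaussian AR(1) sequence with coefficient in $(0,1)$ satisfies (H3), and satisfies (H2) for every finite $\mu$ with a suitable $C_0$. With normal errors, it describes log-normal lifetimes $e^{X_i}$ observed with multiplicative errors. Their hazard rate at $t$ is $\lambda(\log t)/t$, so statements about relative error carry over.

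Coverage does not require (H3).

**Proposition 3.** *Under (H1), uniformly over $\mathcal P_\mu$,*
$$\mathbb P\big(\underline\lambda_n(x)\le\lambda(x)\le\overline\lambda_n(x)\text{ for all }x\big)\ge1-O(1/\log n).$$

## 3. Main Results

**Definition 4.** A number $\kappa\ge0$ is the *horizon exponent* of $F_0$ if both of the following statements hold.

- **(R) Recovery.** Whenever $0<c_1<c_2<\kappa$,
$$\sup_{x_n(c_1)\le x\le x_n(c_2)}\left(\Big|\frac{\underline\lambda_n(x)}{\lambda_0(x)}-1\Big|+\Big|\frac{\overline\lambda_n(x)}{\lambda_0(x)}-1\Big|\right)\longrightarrow0$$
in probability, uniformly over $\mathcal P_\mu(F_0)$.
- **(I) Impossibility.** For every $c>\kappa$ and every real sequence $M_n$, there are $\mathbb P_n\in\mathcal P_\mu(F_0)$ and $\mathbb P_n'\in\mathcal P_\infty$ with two properties. The hazard rate under $\mathbb P_n'$ is at least $M_n$ on $[x_n(c),\infty)$. The total variation distance between the two laws of $(Y_1,\dots,Y_n)$ tends to zero.

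### 3.1. Normal Errors and Normal Tails

**Theorem 5.** *Let the errors be $N(0,\sigma^2)$, let $\tau>0$, and put*
$$u=\operatorname{arcosh}\Big(1+\frac{\sigma^2}{\tau^2}\Big),\qquad \kappa=\min\Big\{\frac{\tanh u}{u},\kappa_\mu\Big\}.$$

1. *Suppose that (H3) holds with $\Lambda_0(x)\sim x^2/(2\tau^2)$, and that $\int e^{tx^2}dF_0<\infty$ for all $t<1/(2\tau^2)$. Then (R) holds.*
2. *Suppose that $F_0$ has a positive $C^2$ density $f_0$ on $\mathbb R$, with $(\log f_0)''<0$ everywhere and $(\log f_0)''(x)\to-1/\tau^2$ as $|x|\to\infty$. Then $\kappa$ is the horizon exponent. For $c>(\tanh u)/u$, both sequences in (I) can be taken i.i.d.*

**Remark 6.** For i.i.d. normal $X_i$, the largest observation is typically produced by a latent value near $x_n(1/\cosh u)$. Since $\sinh u>u$, the band remains accurate strictly beyond this point.

### 3.2. Laplace Errors and Weibull Tails

**Theorem 7.** *Assume (H3).*

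1. *Let $r(y)=\frac b2e^{-b|y|}$. Put $\theta=0$ if $a>1$, and $\theta=\min(1,b/A)$ if $a=1$. The horizon exponent is $\min\{1/(2-\theta),\kappa_\mu\}$. In particular, it equals $1/2$ whenever $a>1$.*
2. *If the errors are normal and $a<2$, the horizon exponent is $\kappa_\mu$.*
3. *If the errors are normal and $F_0$ is Weibull with shape $a>2$, the horizon exponent is $0$.*

*In all three cases, if $F_0$ is carried by $[0,\infty)$, so are the alternatives in (I).*

**Remark 8.** Consider i.i.d. Weibull lifetimes with $1<a<2$. Normal errors of any variance give the exponent $1$, whereas Laplace errors of any variance give $1/2$. The usual ordering of ordinary smooth and supersmooth errors is reversed.

Statement (I) has the following immediate consequence for confidence intervals.

**Corollary 9.** *In the setting of Theorem 5(2) or Theorem 7, let $c$ exceed the horizon exponent. Let $U_n$ be an upper confidence limit for $\lambda(x_n(c))$ with asymptotic level $1-\zeta$, uniformly over $\mathcal P_\infty$. Then, for every sequence $M_n$,*
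$$\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P_\mu(F_0)}\mathbb P(U_n\ge M_n)\ge1-\zeta .$$

## 4. Future Directions

### 4.1. The Case of Rayleigh Lifetimes

For Weibull shape two and normal errors, Theorem 5(1) gives recovery. Our counterexample perturbs the density on both sides of the origin and does not apply to this law. Its exact exponent remains open.

### 4.2. The Boundary and Computation

We do not treat the level $c=\kappa$ or the speed at which the band shrinks. The band is defined by an infinite-dimensional optimization, and a practical version would be useful.

## 5. Numerical Illustration

The table evaluates Theorem 5 with $\mathrm{NSR}=\sigma/\tau$. No simulation is involved. The last row gives the approximate value of $\mu$ from which dependence no longer lowers the exponent.

| NSR | 0.1 | 0.2 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $(\tanh u)/u$ | 0.993 | 0.974 | 0.866 | 0.658 | 0.427 |
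| Required $\mu$ | 149 | 36.9 | 5.44 | 0.92 | 0 |

Thus the condition $\mu>1$ of Benjrada (2025) preserves the i.i.d. exponent when $\mathrm{NSR}\ge1$. It is not sufficient for this at the three smaller ratios.

## 6. Proofs and Auxiliary Results

Below, $C$ and $\varepsilon$ are positive constants that may change from line to line, and $n$ is large. Let $Q=n^{-1}\sum_i\delta_{X_i}$.

**Lemma 10.** *Uniformly over $\mathcal P_\mu$, the following event $E_n$ has probability $1-O(1/\ell)$. The law $Q$ is admissible and tracks $F$. It satisfies $Q(-\infty,x]\le\ell^2F(x)$ for all $x$, and it is carried by $\{\min(F,S)\ge n^{-2}\}$.*

*Proof.* Given the $X_i$, the count $N=n\widehat G_n(I)$ is a sum of independent indicators with total mean $m=nG_Q(I)$. If $|\sqrt N-\sqrt m|>\ell$, then $|N-m|>\ell\max(\sqrt m,\ell)$. Bernstein's inequality bounds the probability of this by $2e^{-3\ell^2/8}$. There are $O(n^2)$ half-lines, so admissibility follows.

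Let $S(t_j)=2^{-j}$ for $1\le j\le J=\lfloor2\log_2n\rfloor$. By Markov's inequality, $Q(t_j,\infty)\le\ell^22^{-j-1}$ except with probability $2/\ell^2$. Also $Q(t_J,\infty)=0$ except with probability $2/n$. A union bound and monotonicity give the first inequality in (2) and the support statement on the right. The left tail is treated in the same way.

Next put $\chi(t)=\min\{1,(t-t_j+1)_+\}$ and $p=\mathbb E\chi(X_1)\ge2^{-j}$. Both $\chi(t)$ and $t-\chi(t)$ are nondecreasing, so association gives
$$0\le\operatorname{Cov}(\chi(X_1),\chi(X_i))\le\min\{p,\operatorname{Cov}(X_1,X_i)\}.$$
Splitting the covariance sum at $K=\lceil p^{-1/(\mu+1)}\rceil$ yields
$$n\operatorname{Var}\Big(\int\chi\,dQ\Big)\le2Kp+2C_0K^{-\mu}\le Cp^{2-1/\kappa_\mu}.$$
The final bound is immediate when $\mu=\infty$.

If $2^{-j}\ge\ell^2n^{-\kappa_\mu}/2$, Chebyshev's inequality gives $Q(t_j-1,\infty)\ge2^{-j-1}$ except with probability $C/\ell^2$. Take a union bound over these $j$. Given $x$ with $S(x)\ge\ell^2n^{-\kappa_\mu}$, choose $j\ge1$ with $S(x)/2\le2^{-j}\le S(x)$. Then $Q(x-1,\infty)\ge S(x)/4$, which completes (2). ∎

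**Proof of Proposition 3.** On $E_n$, the true law belongs to $\mathcal F_n$. ∎

In all proofs of (R), the marginal is $F_0$ and we work on $E_n$. Every $o(1)$ is then deterministic and uniform over the laws $P$ considered. Let $G_0$ and $g_0$ be the distribution function and density of $Y_1$. Put
$$T=\min(G_0,1-G_0),\qquad D(y)=G_P(y,\infty)-G_Q(y,\infty).$$

**Lemma 11.** *Assume (H1)–(H3).*

1. *Every admissible $P$ satisfies*
$$|D(y)|\le C\ell^2\big(\sqrt{T(y)/n}+1/n\big)\qquad\text{for all }y. \tag{3}$$
2. *Let $\kappa\le\kappa_\mu$. Statement (R) holds provided that, for every $c\in(0,\kappa)$,*
$$P(x_n(c),\infty)=n^{-c+o(1)} \tag{4}$$
*uniformly over the admissible $P$ that track an IHR law.*

*Proof.* Both tails of $G_Q$ are at most $\ell^2$ times those of $G_0$. Applying (1) to $P$ and to $Q$ gives (3) at the grid points. Between grid points, $D$ and $T$ change by $O(1/n)$, because $r$ is bounded. Beyond $\pm n$, use the monotonicity of tails and $T(\pm n)=O(n^{-2})$.

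For the second part, note that $x_n(c)-1\ge x_n(c')$ eventually whenever $c'<c$. Hence (2) and (4) give $\Lambda_F(x_n(c))/\ell\to c$, uniformly over $F\in\mathcal F_n$. By monotonicity, the convex functions $t\mapsto\Lambda_F(tx_n(1))/\ell$ converge to $t^a$ on $(0,\kappa^{1/a})$, along any choice of $F\in\mathcal F_n$.

Convexity implies that their right derivatives converge locally uniformly to $at^{a-1}$. Since $F_0\in\mathcal F_n$, this proves (R). ∎

**Lemma 12.** *Assume (H1) and (H3), and put $z=x_n(c)$.*

1. *To prove (I) at level $c$, one may use an i.i.d. alternative whose marginal $F_1$ has a density, finite variance, upper endpoint $z$, and a nondecreasing hazard rate on $(-\infty,z)$.*
2. *The conclusion of (I) holds for every $c>\kappa_\mu$.*

*Proof.* Replace the hazard rate $\lambda_1$ by $\min(\lambda_1,M)$ below $z$, and by $M$ from $z$ on. The new law is IHR with finite variance. It agrees with $F_1$ on $\{x<z:\lambda_1(x)\le M\}$, so it converges to $F_1$ in total variation as $M\to\infty$. Choose $M\ge M_n$ so that the distance is at most $n^{-2}$. This proves the first part.

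For the second, put $p=n^{-c}$. Let $F_1$ and $F_2$ be $F_0$ conditioned on $(-\infty,z]$ and on $(z,\infty)$. The hazard rate of $F_1$ is $\lambda_0S_0/(S_0-p)$, which is nondecreasing.

Let $L=\lceil n^{1/(\mu+2)}\rceil$, with $L=1$ if $\mu=\infty$. Take three independent i.i.d. sequences: $X_i^-\sim F_1$, $X_i^+\sim F_2$, and Bernoulli variables $Z_i$. Choose the Bernoulli parameter so that $B_i=\max(Z_i,\dots,Z_{i+L-1})$ has mean $p$. Set
$$X_i=(1-B_i)\min(X_i^-,z)+B_i\max(X_i^+,z).$$
This sequence is stationary with marginal $F_0$. It is associated, being a nondecreasing function of independent variables, and it is i.i.d. if $L=1$.

We have $\mathbb EX_1^+-\mathbb EX_1^-=O(\ell)$, because $\mathbb EX_1^+\le z+1/\lambda_0(z)$. Conditioning on the $B_i$ therefore gives, for finite $\mu$,
$$\sum_{j\ge2}j^\mu\operatorname{Cov}(X_1,X_j)\le C\ell^2pL^{\mu+1}\le C\ell^2n^{\kappa_\mu-c}\to0 .$$
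So the sequence belongs to $\mathcal P_\mu(F_0)$ for large $n$. Finally, $X_i=X_i^-$ for all $i\le n$, except with probability at most $p(n/L+2)\to0$. ∎

We now turn to normal errors. Let $h_j$ be the orthonormal Hermite functions, so that $h_j(\xi)$ is $e^{-\xi^2/2}$ times a polynomial of degree $j$. We use the following classical facts (Szegő, 1975; Thangavelu, 1993). First, $|h_j|\le1$. Second, $h_j'$ and $\xi h_j$ are combinations of $h_{j-1}$ and $h_{j+1}$ with coefficients $O(\sqrt{j+1})$. Third, Mehler's formula states that, for $w>0$,
$$\sum_{j\ge0}e^{-wj}h_j(\xi)h_j(\xi')=\frac{1}{\sqrt{\pi(1-e^{-2w})}}\exp\Big\{-\frac{\coth w}{2}(\xi^2+\xi'^2)+\frac{\xi\xi'}{\sinh w}\Big\}.$$
Taking $\xi'=\xi$ gives
$$|h_j(\xi)|\le C_w\exp\{wj/2-\tfrac12\xi^2\tanh(w/2)\}. \tag{5}$$

Hermite expansions of the following kind were used for other lower bounds in normal mixtures by Kim (2014) and Polyanskiy and Wu (2021).

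**Lemma 13.** *In the setting of Theorem 5, put*
$$v^2=\tau^2+\sigma^2,\qquad \alpha^2=\frac{\coth u}{\tau^2},\qquad \omega^2=\frac{\coth(u/2)}{2v^2}.$$
*There is a constant $c_*>0$ such that*
$$e^{-x^2/(2\tau^2)}\,r(y-x)\,e^{y^2/(4v^2)}=c_*\sum_{j\ge0}e^{-uj/2}h_j(\alpha x)h_j(\omega y). \tag{6}$$

*Proof.* From $v^2=\tau^2\cosh u$ and the half-angle formulas,
$$\alpha^2\coth\frac u2=\frac1{\tau^2}+\frac1{\sigma^2},\qquad \omega^2\coth\frac u2=\frac1{\sigma^2}-\frac1{2v^2},\qquad \frac{\alpha\omega}{\sinh(u/2)}=\frac1{\sigma^2}.$$
Now apply Mehler's formula with $w=u/2$. ∎

This identity explains the exponent. The data determine the coefficients up to degree $k\approx\ell/u$. The corresponding Hermite functions are concentrated on $\alpha^2x^2\le2k$, that is, on $x^2/(2\tau^2)\le\ell(\tanh u)/u$.

**Proof of Theorem 5(1).** Fix $\bar c<\kappa$. We prove (4) for all $c<\bar c$. Choose $\gamma<1$ with $\bar c<\gamma(\tanh u)/u$, and put $k=\lfloor\gamma\ell/u\rfloor$. Let $\mathcal H_k$ be the span of $h_j(\alpha x)$, $j\le k$. Write
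$$d\widetilde P=e^{x^2/(2\tau^2)}dP,\qquad d\widetilde Q=e^{x^2/(2\tau^2)}dQ .$$

*Step 1: the two measures nearly agree on $\mathcal H_k$.* Put $q_j(y)=h_j(\omega y)e^{y^2/(4v^2)}$. Multiplying (6) by $h_j(\omega y)$ and integrating gives
$$\mathbb E\,q_j(x+e_1)=\frac{c_*}{\omega}\,e^{-uj/2}h_j(\alpha x)e^{x^2/(2\tau^2)}. \tag{7}$$
Since $\omega^2\tanh(u/2)=1/(2v^2)$, inequality (5) shows that $q_j$ is bounded. It also shows that $\int|q_j|\le C_we^{wj/2}$ for every $w>u$.

Next, $Y_1^2/v^2\le X_1^2/\tau^2+e_1^2/\sigma^2$. Hence, for each $\delta>0$,
$$T(y)\le C_\delta e^{-(1-\delta)y^2/(2v^2)}. \tag{8}$$
Using (5), with $\delta$ small in terms of $w$, we get $\int|q_j|\sqrt T\le C_we^{wj/2}$ for every $w>0$.

The derivative $q_j'$ is a combination of $q_{j-1}$ and $q_{j+1}$ with coefficients $O(\sqrt{j+1})$. As $k=O(\ell)$, it follows that, uniformly for $j\le k$,
$$\int|q_j'|\le n^{o(1)}e^{uj/2},\qquad \int|q_j'|\sqrt T\le n^{o(1)}.$$
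Now $\int q_j\,d(G_P-G_Q)=\int q_j'D$. Therefore (3) and (7) give
$$\Big|\int h_j(\alpha x)\,d(\widetilde P-\widetilde Q)\Big|\le n^{o(1)}\Big(\frac{e^{uj/2}}{\sqrt n}+\frac{e^{uj}}n\Big)\le n^{-(1-\gamma)/2+o(1)} .$$
Expanding in the Hermite basis, we obtain
$$\Big|\int W\,d(\widetilde P-\widetilde Q)\Big|\le n^{-\varepsilon}\|W\|_2\qquad(W\in\mathcal H_k). \tag{9}$$

*Step 2: the size of $\widetilde Q$.* By Lemma 10, $Q$ is carried by $\{|x|\le3\tau\sqrt\ell\}$, and $\int e^{(1-\delta)x^2/(2\tau^2)}dQ\le C_\delta\ell^2$ for every $\delta\in(0,1)$. Thus $\widetilde Q(\mathbb R)\le n^{o(1)}$.

Let $z=x_n(c)$ with $0<c\le\bar c$. Convexity gives $\lambda_0(z)\ge\varepsilon\sqrt\ell$, so $\ell^2S_0(z+1)=o(S_0(z))$. Since $Q$ tracks $F_0$ and $c<\kappa_\mu$, we get $Q(z-1,z+1]\ge S_0(z)/8$. Consequently,
$$\widetilde Q(z-1,z+1]\ge n^{-o(1)}. \tag{10}$$

*Step 3: localized functions in $\mathcal H_k$.* Let $0\le z\le x_n(\bar c)$, and let $\pi_j$ be the Poisson probabilities with mean $\alpha^2z^2/4$. The generating function of the Hermite polynomials gives
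$$e^{-\alpha^2(x-z)^2/4}=\pi^{1/4}\sum_{j\ge0}\sqrt{\pi_j}\,h_j(\alpha x/\sqrt2).$$
Let $V_z$ be the partial sum up to $m=\lfloor k/2\rfloor-1$.

The Poisson mean is at most $(1+o(1))\bar c\,\ell(\coth u)/2$, while $m\sim\gamma\ell/(2u)$. By the choice of $\gamma$, the mean is at most $(1-2\delta)m$ for some $\delta>0$. The $\pi_j$ therefore decrease geometrically from $j=\lceil(1-\delta)m\rceil$ on. Hence
$$V_z(x)=e^{-\alpha^2(x-z)^2/4}+O(n^{-\varepsilon}) \tag{11}$$
uniformly in $x$ and $z$.

For $\Delta=O(\sqrt\ell)$, both $V_z^2$ and
$$W_z(x)=\big(\Delta^2-(x-z)^2\big)V_z(x)^2$$
equal $e^{-\alpha^2x^2/2}$ times a polynomial of degree at most $k$. They therefore belong to $\mathcal H_k$. Their $L^2$ norms are $O(\ell)$, by the bounds $|V_z|\le2$ and $\|V_z\|_2\le C$ and the recurrence for $\xi h_j$. The use of a square times a factor of known sign follows the classical Chebyshev–Markov–Stieltjes argument.

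*Step 4: the lower half of (4).* Take $z=x_n(c)$ and $\Delta=\delta z$, with $\delta>0$ small. The function $W_z$ is nonnegative on $[z-\Delta,z+\Delta]$ and is at least $1$ on $[z-1,z+1]$. By (11), it is $O(n^{-\varepsilon})$ on the rest of the support of $Q$.

Step 2 and (9) now give $\int W_z\,d\widetilde P\ge n^{-o(1)}$. Since $W_z\le4\Delta^2\mathbf 1_{(z-\Delta,z+\Delta)}$ on the whole line,
$$P\big((1-\delta)z,\infty\big)\ge n^{-c(1+\delta)^2-o(1)}.$$
Apply this at a level slightly above $c$, with $\delta$ sufficiently small. We obtain
$$P(x_n(c),\infty)\ge n^{-c-o(1)}\qquad(0<c<\bar c). \tag{12}$$

*Step 5: the upper half of (4).* Step 2 and (9) give $\int V_z^2\,d\widetilde P\le n^{o(1)}$. By (11), it follows that $P(z,z+1]\le n^{o(1)}e^{-z^2/(2\tau^2)}$, uniformly for $0\le z\le x_n(\bar c)$. Now fix $z=x_n(c)$ and $\bar z=x_n(\bar c)$. Summing over unit intervals gives
$$P(z,\bar z]\le n^{-c+o(1)}. \tag{13}$$

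It remains to bound the mass beyond $\bar z$. Let $P$ track the IHR law $F$. The errors are symmetric, so $P(y,\infty)\le2G_P(y,\infty)$. Hence (2), (3) and (8) give $\Lambda_F(z)\ge\varepsilon\ell$. On the other hand, (2) and (12) at arbitrarily small levels give $\Lambda_F(0)=o(\ell)$.

Convexity yields $\lambda_F(z)\ge\varepsilon\sqrt\ell$, and so $S_F(\bar z)\le n^{-\varepsilon}S_F(z+1)$. Using both sides of (2),
$$P(\bar z,\infty)\le\ell^2n^{-\varepsilon}S_F(z+1)\le\tfrac12P(z,\infty)+n^{-\kappa_\mu}.$$
Together with (13), this gives $P(z,\infty)\le n^{-c+o(1)}$. Lemma 11 completes the proof. ∎

**Proof of Theorem 5(2).** Write $f_0(x)=\rho(x)e^{-x^2/(2\tau^2)}$. Then $(\log\rho)''\to0$ at infinity. Consequently $\rho$, $1/\rho$ and the first two derivatives of $1/\rho$ are $O(e^{\delta x^2})$ for every $\delta>0$. Log-concave densities have nondecreasing hazard rates, so part 1 applies and (R) holds.

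By Lemma 12, it remains to treat $c>(\tanh u)/u$. Choose $\gamma>1$ with $\gamma(\tanh u)/u<c$, and put
$$k=\lceil\gamma\ell/u\rceil,\qquad z=x_n(c),\qquad z'=x_n(c+2),\qquad \phi_j(x)=\sqrt\alpha\,h_j(\alpha x).$$

*Step 1: concealing the tail.* We have $\alpha^2z^2/(2k)\to cu(\coth u)/\gamma>1$. Taking $w$ small in (5) therefore gives
$$|\phi_j(x)|\le Ce^{-\varepsilon x^2}\qquad(|x|\ge z,\ j\le k+2). \tag{14}$$
We choose $\eta=\sum_{j\le k}\nu_j\phi_j$ so that
$$\psi=\eta\,\mathbf 1_{(-\infty,z]}-\rho\,\mathbf 1_{(z,z']}$$
is orthogonal to $\phi_0,\dots,\phi_k$. This is a linear system of order $k+1=O(\ell)$. By (14), its matrix and right side have entries
$$\int_{-\infty}^z\phi_i\phi_j=\mathbf 1_{\{i=j\}}+O(n^{-\varepsilon}),\qquad \int_z^{z'}\rho\,\phi_i=O(n^{-\varepsilon}).$$
It thus has a solution with $\max_j|\nu_j|=O(n^{-\varepsilon})$. In particular, $\|\psi\|_2\le n^{o(1)}$.

*Step 2: the shape constraint.* The function $\eta/\rho$ and its first two derivatives tend to zero uniformly on $\mathbb R$. Indeed, on $[-z,z]$ they are bounded by $n^{-\varepsilon+o(1)}$, and outside this interval (14) applies. Since $(\log f_0)''$ is bounded above by a negative constant, the function
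$$f_1=f_0\,(1+\eta/\rho)\,\mathbf 1_{(-\infty,z]}$$
is nonnegative and log-concave. After normalization, it is an alternative of the kind allowed by Lemma 12(1).

*Step 3: the observations.* Put
$$f_2=f_0+e^{-x^2/(2\tau^2)}\psi=f_1+f_0\mathbf 1_{(z',\infty)},\qquad g_i=f_i*r,\qquad d=g_2-g_0 .$$
By (6) and the orthogonality of $\psi$,
$$\int d(y)^2e^{y^2/(2v^2)}dy\le Ce^{-uk}\|\psi\|_2^2\le n^{-\gamma+o(1)}. \tag{15}$$
Let $R=3v\sqrt\ell$. In the integral defining $g_0(y)$, complete the square and keep only the range $|x-\tau^2y/v^2|\le1$. This gives $g_0(y)\ge n^{-o(1)}e^{-y^2/(2v^2)}$ for $|y|\le R$.

By (15), with the Cauchy–Schwarz inequality on $\{|y|>R\}$,
$$\|\sqrt{g_2}-\sqrt{g_0}\|_2^2\le\int_{|y|\le R}\frac{d^2}{g_0}+\int_{|y|>R}|d|\le n^{-\gamma+o(1)}+Cn^{-9/4}=o(1/n).$$
Also $\|\sqrt{g_1}-\sqrt{g_2}\|_2^2\le S_0(z')\le n^{-2}$. Normalizing $\sqrt{g_1}$ at most doubles its distance to the unit vector $\sqrt{g_0}$.

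The squared Hellinger distance for one observation is therefore $o(1/n)$. It is subadditive over products, so the total variation distance between the two i.i.d. samples tends to zero. ∎

**Proof of Theorem 7.** Lemma 12 covers all levels $c>\kappa_\mu$. For $c<\kappa_\mu$, the fact that $Q$ tracks $F_0$ gives
$$Q(y_n,\infty)=n^{-c+o(1)}\qquad\text{whenever }y_n\sim x_n(c). \tag{16}$$

*Part 1, recovery.* Let $c<\min\{1/(2-\theta),\kappa_\mu\}$, and let $x$ be $x_n(c)$ or $x_n(c)+1$. Let $\chi$ be a translate of a fixed smooth function, with $\mathbf 1_{(x,\infty)}\le\chi\le\mathbf 1_{(x-1,\infty)}$. For Laplace errors, $q=\chi-\chi''/b^2$ satisfies $\mathbb E\,q(t+e_1)=\chi(t)$.

On $[x-1,x]$ we have $T\le n^{-c\theta+o(1)}$. This is trivial if $a>1$. If $a=1$, it follows from $\mathbb Ee^{tY_1}<\infty$ for $0<t<\min(A,b)$. Hence (3) gives
$$\Big|\int\chi\,d(P-Q)\Big|=\Big|\int q'D\Big|\le n^{-(1+c\theta)/2+o(1)}\le n^{-c-\varepsilon}.$$
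By (16), $\int\chi\,dP=n^{-c+o(1)}$. The two choices of $x$ give (4).

*Part 1, impossibility.* We may assume that $\theta<1$ and $c>1/(2-\theta)$. Take $z$, $p$, $F_1$ and $F_2$ as in the proof of Lemma 12, and let $g_1,g_2$ be the corresponding densities of the observations.

For large $n$ we have $\lambda_0(z)\ge b+\varepsilon$, so $g_2(y)\le r(y)\int e^{bx}dF_2\le Ce^{bz}r(y)$. Also $g_0(y)\ge r(y)\int e^{-b|x|}dF_0$. Since $g_1-g_0=p(g_0-g_2)/(1-p)$,
$$\int\frac{(g_1-g_0)^2}{g_0}\le Cp^2\sup\frac{g_2}{g_0}\le Cp^2e^{bz}=n^{-c(2-\theta)+o(1)}=o(1/n).$$
Lemma 12(1) now gives (I).

*Part 2.* Let $c<\kappa_\mu$ and $s=2\sigma\sqrt\ell$. Since $a<2$, we have $s=o(x_n(c))$. Every law $P'$ satisfies
$$P'(y+s,\infty)-2n^{-2}\le G_{P'}(y,\infty)\le P'(y-s,\infty)+2n^{-2}. \tag{17}$$
Let $y_n\sim x_n(c)$. By (16) and (17), both $T(y_n)$ and $G_Q(y_n,\infty)$ equal $n^{-c+o(1)}$. By (3), $|D(y_n)|\le n^{-(1+c)/2+o(1)}$. Thus $G_P(y_n,\infty)=n^{-c+o(1)}$, and (17) applied to $P$ gives (4).

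*Part 3.* Only (I) needs proof. By scaling, take $S_0(x)=e^{-x^a}$ on $[0,\infty)$. Fix $c>0$, and put $z=(c\ell)^{1/a}$ and $k=\lfloor\delta\ell\rfloor$, where $\delta\in(0,c)$ will be small. We use moment matching, as in Wu and Yang (2020).

Let $p_j$ be the orthonormal polynomials for the weight $(1-t^2)^3$ on $[-1,1]$. By their three-term recurrence, the absolute values of the coefficients of $p_j$ sum to at most $C^{j+1}$. With $t(x)=8x/z-3$, define
$$\psi(x)=\frac8z\big(1-t(x)^2\big)_+^3\sum_{j\le k}p_j(t(x))\int_z^\infty p_j(t(y))f_0(y)\,dy .$$
This function is $C^2$ and is supported on $[z/4,z/2]$. The function $f_1=f_0\mathbf 1_{[0,z]}+\psi$ has the same moments of orders $0,\dots,k$ as $f_0$.

Given $X_1>z$, the variable $X_1^a-z^a$ is standard exponential. Hence $\mathbb E[(X_1/z)^j\mid X_1>z]\le2$ for $j\le k$. It follows that $\psi$, $\psi'$ and $\psi''$ are $O(C^kn^{-c})$, which is $O(n^{-c/2})$ for small $\delta$.

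On the support of $\psi$ we have $f_0\ge n^{-c/4}$ and $(\log f_0)''\le-1$. Thus $\psi/f_0$ and its first two derivatives tend to zero uniformly, and $f_1$ is a log-concave probability density.

Finally, let $m_j=\int x^j(f_1-f_0)\,dx$. For $j>k$,
$$|m_j|\le z^j+\Gamma(1+j/a)\le(Cj^{1/a})^j .$$
The probabilists' Hermite polynomials satisfy $r(y-x)=r(y)\sum_j\mathrm{He}_j(y/\sigma)(x/\sigma)^j/j!$ and $\mathbb E|\mathrm{He}_j(e_1/\sigma)|\le\sqrt{j!}$. Therefore
$$\|(f_1-f_0)*r\|_1\le\sum_{j>k}\frac{|m_j|}{\sigma^j\sqrt{j!}}\le\sum_{j>k}\big(Cj^{1/a-1/2}\big)^j=o(1/n),$$
because $a>2$ and $k\sim\delta\ell$. Lemma 12(1) gives (I) at every level $c>0$. ∎

## References

Anevski, D. (2026). Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569.

Benjrada, M. E. (2025). Hazard rate for associated data in deconvolution problems: asymptotic normality. arXiv:2503.14759.

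Benjrada, M. E., Durot, C., Lando, T. (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.

Brunel, V.-E., Klusowski, J. M., Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli* 27.

Comte, F., Samson, A., Stirnemann, J. J. (2018). Hazard estimation with censoring and measurement error: application to length of pregnancy. *TEST* 27.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Esary, J. D., Proschan, F., Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Goldenshluger, A., Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* 68.

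Ignatiadis, N., Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.

Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Stat.* 2.

Ma, Y., Wu, Y., Yang, P. (2025). On the best approximation by finite Gaussian mixtures. *IEEE Trans. Inform. Theory* 71.

Masry, E. (2003). Deconvolving multivariate kernel density estimates from contaminated associated observations. *IEEE Trans. Inform. Theory* 49.

Polyanskiy, Y., Wu, Y. (2020). Note on approximating the Laplace transform of a Gaussian on a complex disk. arXiv:2008.13372.

Polyanskiy, Y., Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

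Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions*. Princeton University Press.

Thuy, L. T. H., Phuong, C. X. (2023). Density deconvolution with associated stationary data. *Appl. Math.* 68.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
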